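# A Leading-Coefficient Proof of Identifiability for Single Subunit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic subunit model with one filter $\mathbf k$ and pooling weights $\mathbf w$ gives rise to the matrix $C=K^\top\operatorname{diag}(\mathbf w)K$, where the rows of the Toeplitz matrix $K$ are complete shifted copies of $\mathbf k$. Wu, Park and Pillow proved that $C$ determines $\mathbf k$ and $\mathbf w$ up to shift and scale, provided that neither vector has a zero Fourier coefficient. Here we prove their theorem by writing $C$ as a polynomial, comparing one leading coefficient, and cancelling. The proof uses no Fourier analysis, rank argument, induction or auxiliary lemma, and it needs only that $\mathbf k$ and $\mathbf w$ are nonzero. A second short argument covers circular convolution under the original Fourier assumption. Finally, an example shows that uniqueness can fail for two subunits with shared pooling weights.

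## 1 Introduction

Subunit models describe a sensory neuron as a weighted sum of shifted copies of one nonlinear unit [1, 2]. The fitted filter and weights have a biological interpretation only if the response determines them. For a single type of quadratic subunit, Wu, Park and Pillow [1, Section 4.1] established this up to shift and scale, assuming nonvanishing discrete Fourier transforms (DFTs). Their proof moves two competing decompositions to the frequency domain, forms the entrywise ratio of two circulant matrices, and diagonalizes that ratio. A Hadamard product identity, a linear independence lemma and a rank count then show that it has only one nonzero eigenvalue.

Related results have since appeared in other fields. The closest is due to Shahverdi, Marchetti and Kohn [3, Theorem 4.6]. They show that a convolutional network with a monomial activation of degree at least two determines its nonzero filters up to shift and scale. Their two-layer quadratic case already gives the theorem of [1] without the Fourier assumption. Their proof is an induction on depth, with a further iteration that matches the entries of the last filter one at a time. Hendi, Persson and Larfors [4] treat group convolutions with generic filters.

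The same matrix is the second moment in multireference alignment, where the weights form a probability distribution. Abbe et al. [5] recover a signal with nonvanishing DFT from two moments by whitening and eigendecomposition, when that distribution is aperiodic. Al-Ghattas et al. [6] solve a continuous version by integrating a logarithmic derivative, and connect it to Kotlarski's lemma [7].

However, the theorem of [1] needs much less. The last nonzero column of $C$ is the filter itself, shifted and scaled. When $C$ is written as a polynomial, this column is a leading coefficient, and all the weights then follow from one cancellation. Our contribution is this short proof, and we claim no novelty for the statement.

The ingredients also have precedents. Convolution is treated as polynomial multiplication in [3, 8], and generating functions are applied to matrix deconvolution in [9]. Our product formula, restricted to roots of unity, is equation (18) of [1]. Reading a filter from the boundary of a moment array goes back at least to Giannakis's cumulant formula [10]. Triangular factorization in blind channel identification [11] and the entrywise matching in [3] are relatives of that idea. Our argument for circular convolution adapts the ratio argument behind Kotlarski's lemma.

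## 2 Subunit Model

Let $\mathbf k\in\mathbb R^{d_k}$ be the filter and $\mathbf w\in\mathbb R^{d_w}$ the pooling weights, and put $d=d_k+d_w-1$. Vectors are indexed from $0$ and extended by zeros to all integer indices. The convolution matrix $K\in\mathbb R^{d_w\times d}$ has entries $K_{ip}=k_{p-i}$, so row $i$ is a complete copy of $\mathbf k$ moved $i$ places to the right. In the model of [1], the quadratic part of the log spike rate at a stimulus $\mathbf z$ is $\tfrac12\mathbf z^\top C\mathbf z$, where

$$
C=K^\top\operatorname{diag}(\mathbf w)K. \tag{1}
$$

We call $(\mathbf k,\mathbf w)$ a *convolutional decomposition* of $C$. Another decomposition $(\mathbf g,\mathbf v)$ agrees with it *up to shift and scale* if there are an integer $s$ and a real $c\ne0$ such that

$$
g_j=c\,k_{j-s},\qquad v_j=c^{-2}\,w_{j+s}\qquad\text{for all } j. \tag{2}
$$

We write $k(x)=\sum_j k_jx^j$ for the polynomial of $\mathbf k$, and similarly for other vectors. Then (2) reads

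$$
g(x)=c\,x^{s}k(x),\qquad v(x)=c^{-2}x^{-s}w(x). \tag{3}
$$

## 3 Identifiability

Section 3.1 contains the whole proof of the theorem of [1]. The other two subsections concern variants of the model.

### 3.1 Identifiability for a Single Subunit

The hypothesis in [1] is that the $d$-point DFTs of $\mathbf k$ and $\mathbf w$ have no zero entries. In our notation it is the following.

**Assumption 1.** *Neither $k(x)$ nor $w(x)$ vanishes at a $d$-th root of unity.*

We use only its consequence that both vectors are nonzero.

**Theorem.** *Let $\mathbf k\ne0$ and $\mathbf w\ne0$, as is the case under Assumption 1, and let $d=d_k+d_w-1$. Then every convolutional decomposition $(\mathbf g,\mathbf v)$ of $C=K^\top\operatorname{diag}(\mathbf w)K\in\mathbb R^{d\times d}$ agrees with $(\mathbf k,\mathbf w)$ up to shift and scale.*

*Proof.* Row $i$ of $K$ has polynomial $x^ik(x)$, so

$$
\sum_{p,q}C_{pq}\,x^py^q=\sum_i w_i\cdot x^ik(x)\cdot y^ik(y)=k(x)\,k(y)\,w(xy).
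$$

The same holds for $(\mathbf g,\mathbf v)$. Hence

$$
k(x)\,k(y)\,w(xy)=g(x)\,g(y)\,v(xy), \tag{4}
$$

and $g,v\neq0$ because the left side is nonzero.

Regard both sides as polynomials in $y$. Their leading coefficients are nonzero real multiples of $x^{\deg w}k(x)$ and $x^{\deg v}g(x)$ respectively. Therefore $g(x)=c\,x^sk(x)$, with $c\ne0$ and $s=\deg w-\deg v$.

Substituting this into (4) and cancelling the nonzero polynomial $k(x)k(y)$ leaves $w(xy)=c^2(xy)^s\,v(xy)$. Setting $y=1$ completes (3). $\square$

Nothing is assumed about the competing pair $(\mathbf g,\mathbf v)$. The weights may have either sign, and any of the vectors may begin or end with zeros. If both filters are normalized to unit length, as in [1], then $c=\pm1$.

The saving comes from keeping $x$ and $y$ as indeterminates. The DFT imposes $y^d=1$, which hides the leading coefficient, and the diagonalization and rank argument of [1] are then used to find the shift. The product form (4) also recovers all the weights at once, in place of the entry-by-entry iteration of [3].

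### 3.2 Identifiability for Circular Convolution

The theorem of [1] is stated for $d=d_k+d_w-1$, where no copy of the filter wraps around the boundary. Its frequency-domain formulation also makes sense with wrap-around, so we prove that version too. In this subsection all vectors lie in $\mathbb R^d$, padded with zeros if necessary. The matrix $K$ is $d\times d$, and the indices in $K_{ip}=k_{p-i}$ and in (2) are read modulo $d$.

**Proposition.** *For circular convolution, suppose that $(\mathbf k,\mathbf w)$ satisfies Assumption 1. Then every decomposition $(\mathbf g,\mathbf v)$ of the same matrix $C$ agrees with $(\mathbf k,\mathbf w)$ up to circular shift and scale.*

*Proof.* Let $x,y$ range over the $d$-th roots of unity. At these points the polynomial of row $i$ still equals $x^ik(x)$, so (4) holds. Its left side never vanishes, so neither does $g$ or $v$. With $r=g/k$, it becomes

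$$
r(x)\,r(y)=w(xy)/v(xy). \tag{5}
$$

Let $\omega$ be a primitive $d$-th root of unity, and put $c=r(1)$, which is real and nonzero. The right side of (5) depends only on $xy$, so $r(\omega x)\,c=r(x)\,r(\omega)$. Thus $r(\omega^j)=c\lambda^j$, where $\lambda=r(\omega)/c$. Taking $j=d$ gives $\lambda^d=1$, so $\lambda=\omega^s$ for some integer $s$, and $r(x)=c\,x^s$.

Together with (5) at $y=1$, this gives (3) at every $d$-th root of unity. A polynomial of degree less than $d$ is determined by its values at these $d$ points, so (2) holds with indices modulo $d$. $\square$

### 3.3 Non-identifiability for Multiple Subunits

A separate proposition in [1, Section 4.2] asserts uniqueness of

$$
C=\sum_m\alpha_mK_m^\top\operatorname{diag}(\mathbf w)K_m
$$

for several filters with shared weights. Besides Assumption 1, it requires orthonormal filters and coefficients $\alpha_m$ of one sign. It also requires Assumption 4 of [1], which we read, following the supplement there, as saying that distinct cyclic shifts of the filter bank span distinct subspaces.

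These conditions are not sufficient. Take $d_k=3$, $d_w=2$, $\mathbf k_1=(1,0,0)$ and $\mathbf k_2=(0,1,0)$. The polynomial of $C$ is then $(\alpha_1+\alpha_2xy)\,w(xy)$, and its two factors can be exchanged. In particular, both

$$
\boldsymbol\alpha=(3,1),\ \mathbf w=(2,1)\qquad\text{and}\qquad\boldsymbol\alpha=(2,1),\ \mathbf w=(3,1)
$$

give $C=\operatorname{diag}(6,5,1,0)$.

The filters are orthonormal and the coefficients are positive. The polynomials $1$, $x$, $2+x$ and $3+x$ have no zeros on the unit circle. Distinct cyclic shifts of the filter bank span distinct coordinate planes, whether shifts are taken modulo $d_k=3$ or modulo $d=4$. Yet $(3,1)$ is not a shifted multiple of $(2,1)$.

## 4 Conclusion

For one nonzero filter with nonzero pooling weights and no wrap-around, the convolutional decomposition is the factorization $k(x)k(y)w(xy)$. Its leading coefficient in $y$ gives the filter up to shift and scale, and cancellation gives the weights. This proves the identifiability theorem of Wu, Park and Pillow in full. Under their Fourier assumption, the same factorization also settles the circular case.
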